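\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\operatorname{\mathbb E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Stochastic Modified Equation\\ for Stochastic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic ADMM with a large penalty parameter can be modeled by a differential
equation with small noise. The main theorem of Zhou, Yuan, Li and Sun (2020)
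says that this model has weak order one for the standard, linearized and
gradient-based schemes with relaxation. We give a short proof. A linear change
of variables decouples the leading part of the iteration exactly. One
elementary lemma then compares both the algorithm and the stochastic equation
with the same gradient flow. Residual expansions, moment matching and
Milstein's theorem are not needed. The original statement omits a lower bound
on the proximal parameter of the linearized and gradient-based schemes. We find
the exact bound, prove the theorem whenever it holds, and give a counterexample
whenever it fails.
\end{abstract}

\section{Introduction}

Many regularized learning problems have the form
\[
\underset{x\in\RR^d}{\text{minimize}}\quad V(x):=f(x)+g(Ax),
\qquad f(x)=\e_\xi f(x,\xi),
\]
with a convex loss $f(\cdot,\xi)$, a convex penalty $g$ and a matrix
$A\in\RR^{m\times d}$. The stochastic alternating direction method of
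multipliers (ADMM) introduces the constraint $z=Ax$. It updates $x$, $z$ and a
scaled multiplier $u$ in turn, using one new sample at each step. When the
penalty parameter $\rho$ is large, $\eps=1/\rho$ acts as a step size.
\citet{ZYLS} identified a stochastic differential equation (SDE), the
\emph{stochastic modified equation} (SME), for this regime. This note gives a
simpler proof of their approximation theorem.

\subsection{Variants of ADMM and Stochastic ADMM}

Fix $\alpha\in(0,2)$, $\omega,\omega_1\in\{0,1\}$ and $\tau=c\rho$ with
$c\ge0$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The general
scheme \textbf{G-sADMM} of \citet{ZYLS} is
\begin{subequations}\label{scheme}
\begin{align}
x_{k+1}&=\argmin_x\ \hat{\mathcal L}_{k+1}(x),\label{sx}\\
z_{k+1}&=\argmin_z\Big\{g(z)+\frac\rho2
  \norm{\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k}^2\Big\},\label{sz}\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1},\label{su}
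\end{align}
\end{subequations}
where
\begin{align*}
\hat{\mathcal L}_{k+1}(x)={}&(1-\omega_1)f(x,\xi_{k+1})
 +\omega_1f'(x_k,\xi_{k+1})^\top(x-x_k)+\frac\tau2\norm{x-x_k}^2\\
&+(1-\omega)\frac\rho2\norm{Ax-z_k+u_k}^2
 +\omega\rho\,(Ax_k-z_k+u_k)^\top A(x-x_k).
\end{align*}
The standard scheme \textbf{sADMM} has $\omega=\omega_1=c=0$. Taking $\omega=1$
gives the linearized scheme if $\omega_1=0$ and the gradient-based scheme if
$\omega_1=1$.

\subsection{Main Results}

The SME of \eqref{scheme} is
\begin{equation}\label{SME}
\Mh\,dX_t=-\nabla V(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $\Mh:=cI+(\frac1\alpha-\omega)A^\top A$ and $\sigma(x)\sigma(x)^\top$ is
the covariance matrix of $f'(x,\xi)$. Theorem~2 of \citet{ZYLS} asserts that
$\e\varphi(x_k)-\e\varphi(X_{k\eps})=\OO(\eps)$ on bounded time intervals.

As printed, that theorem allows every $c\ge0$, and in this generality it is
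false. We show that it holds exactly when
\begin{equation}\label{S}
\omega=0,\qquad\text{or}\qquad \omega=1,\quad c>0,\quad
-1\le q:=(1-\alpha)\Big(1-\frac{\norm A^2}{c}\Big)<1. \tag{S}
\end{equation}
Theorem~\ref{Gthm} proves the estimate under \eqref{S}.
Proposition~\ref{sharp} gives a counterexample for every other choice of
parameters. When $\omega=1$, condition \eqref{S} means
$c\ge\frac{1-\alpha}{2-\alpha}\norm A^2$ for $\alpha<1$, and
$c>\frac{\alpha-1}{\alpha}\norm A^2$ for $\alpha\ge1$. The customary choice
$\tau\ge\rho\norm A^2$ always satisfies it.

\subsection{Review and Related Work}

\noindent{\it Stochastic ADMM and its continuous models}

Online and stochastic ADMM go back to \citet{WB}, \citet{Ouyang} and
\citet{Suzuki}. Deterministic continuous limits were derived by \citet{Franca}
and \citet{Yuan}, and \citet{Guo} study an SDE for a nonconvex linearized
scheme. We know two proofs of the theorem considered here, that of \citet{ZYLS}
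and its later version in \citet{Li}. Both expand the increments and the
residual $Ax_k-z_k$ in powers of $\eps$, introduce two further residuals to
handle $\alpha\ne1$, and match three moments of one step. They then invoke the
theorem of \citet{Milstein}, which rests on regularity estimates for the
backward Kolmogorov equation. One of their residual estimates fails for
$\alpha\neq1$; see Example~2.

\medskip
\noindent{\it Comparison with the mean flow}

SMEs for stochastic gradient descent (SGD) are due to \citet{LTE17,LTE19}. It is
known that plain gradient flow also approximates SGD to weak order one, and
\citet{AP} compute the leading error of both models. More generally,
$\OO(\eps)$ bounds on the variance and bias of a small-step recursion are
classical \citep{Norman}; see \citet{AG} for a recent treatment. Our
Lemma~\ref{lem} is a version of this principle, combined with the ``consistency
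and stability'' argument for multistep methods \citep{Dahlquist}. We prove it
in full and claim no novelty for the idea.

Our coordinates use the Douglas--Rachford variable $z+u$ \citep{EB}. They are
analogous to the auxiliary sequence used for the heavy-ball method
\citep{GFJ}; see also \citet{KS21}, who compare momentum methods with a
rescaled gradient flow.

\subsection{Contributions}

\begin{itemize}
\item We replace the residual analysis by the exact recursion \eqref{exact}.
The matrix $\Mh$ appears through a one-line cancellation.
\item We replace Milstein's theorem by Taylor's formula and two applications of
Gronwall's inequality. The argument needs fewer derivatives of $f$, $g$ and
$\varphi$, and none of $\sigma$.
\item We determine the exact parameter range of the theorem. The borderline
case $q=-1$ needs no separate argument.
\end{itemize}

\subsection{Notations and Assumptions}

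We write $\norm\cdot$ for the Euclidean norm and the operator norm, and
$\norm Y_{L^n}=(\e\norm Y^n)^{1/n}$. Primes denote derivatives in the space
variable. Let $\GG$ be the class of $C^2$ maps, scalar or vector valued, whose
second derivatives grow at most polynomially.

A horizon $T>0$ is fixed, $t_k=k\eps$, and all times lie in $[0,T]$. Constants
$C$ never depend on $\eps\in(0,1)$ or on the time index. For a random vector,
\[
Y=\OO(\eps^a)\quad\text{means}\quad
\norm Y_{L^n}\le C_n\eps^a\ \text{ for every } n\ge2 .
\]

\noindent\textbf{Assumption I.} The functions $f(\cdot,\xi)$ and $g$ are
convex, and $A$ is injective.

\smallskip
\noindent\textbf{Assumption II.} The gradients $f'$ and $g'$ belong to $\GG$.
For some constant $L$ and almost every $\xi$, the maps $g'$ and $f'(\cdot,\xi)$
are $L$-Lipschitz and $\norm{f'(x,\xi)}\le L(1+\norm x)$.

\smallskip
These follow from Assumptions I and II of \citet{ZYLS}, which ask in addition
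for five derivatives and for $\sup_x\e\norm{f'(x,\xi)}^2<\infty$. Dominated
convergence gives $f'(x)=\e f'(x,\xi)$.

The scheme starts from a fixed $x_0\in\RR^d$, with $z_0=Ax_0$ and
$u_0=\eps\lambda_0$ for an arbitrary fixed multiplier $\lambda_0\in\RR^m$. The
original statement leaves $u_0$ unspecified. Our convention includes the value
$\lambda_0=g'(z_0)$ used in that paper, as well as $u_0=0$.

\section{Weak Approximation to Stochastic ADMM}

In both theorems, $\sigma$ is any measurable square root of the covariance and
$X$ is any weak or strong solution of the SDE. We begin with the standard
scheme.

\begin{theorem}[SME for sADMM]\label{Sthm}
Under Assumptions I and II, the iterates of sADMM with $\alpha=1$ and a
solution of
\[
A^\top A\,dX_t=-\nabla V(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\]
agree to weak order one, in the sense of \eqref{weak} below.
\end{theorem}

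This is a special case of the main theorem.

\begin{theorem}[SME for G-sADMM]\label{Gthm}
Suppose that Assumptions I and II hold, and that $\alpha\in(0,2)$,
$\omega,\omega_1\in\{0,1\}$ and $c\ge0$ satisfy \eqref{S}. Let $x_k$ be given
by \eqref{scheme} and let $X$ solve \eqref{SME}. For every $T>0$ and every
$\varphi\in\GG$ there is a constant $C$ such that
\begin{equation}\label{weak}
|\e\varphi(X_{k\eps})-\e\varphi(x_k)|\le C\eps
\qquad\text{for all }\eps\in(0,1),\quad 0\le k\le\lfloor T/\eps\rfloor .
\end{equation}
In particular, this holds when $\varphi$ has four derivatives of polynomial
growth.
\end{theorem}

\noindent{\it Outline of proof.}
We use the coordinates
\begin{equation}\label{coord}
s_k=Ax_k-z_k-u_k,\qquad p_k=\Mh x_k-\frac1\alpha A^\top s_k .
\end{equation}
The variable $p_k$ moves by $-\eps$ times a stochastic gradient. The variable
$s_k$ is multiplied by a fixed matrix $Q$, up to a term of order $\eps$.
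Condition \eqref{S} puts the spectrum of $Q$ in $[-1,1)$. Lemma~\ref{lem} then
gives $\e\varphi(x_k)=\varphi(y(t_k))+\OO(\eps)$, where
\begin{equation}\label{ODE}
\Mh\dot y=-\nabla V(y),\qquad y(0)=x_0 .
\end{equation}
The same lemma gives the same estimate for $\e\varphi(X_{t_k})$. The lemma is
proved in Appendix~\ref{appA} and the theorems in Appendix~\ref{appB}.

\begin{remark}\label{remsigma}
The proof uses only the linear growth of $\sigma$. Thus an estimate of weak
order one determines the drift of the SME but not its diffusion coefficient, as
is known for SGD \citep{AP}.
\end{remark}

\begin{remark}
The first conclusion of Lemma~\ref{lem} also gives
$x_k=y(t_k)+\OO(\sqrt\eps)$ and $z_k=Ay(t_k)+\OO(\sqrt\eps)$. So both sequences
have standard deviation $\OO(\sqrt\eps)$.
\end{remark}

\section{Examples}

Both examples satisfy all the assumptions of \citet{ZYLS}. Neither is used in
the proof of Theorem~\ref{Gthm}.

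\medskip
\noindent\textbf{Example 1: a linear loss.} This example shows that \eqref{S}
cannot be weakened.

\begin{proposition}\label{sharp}
Let $A$ be injective, and let $\alpha,\omega,\omega_1,c$ violate \eqref{S}. Let
$v$ be a unit eigenvector of $A^\top A$ with eigenvalue $\mu=\norm A^2$. Take
$f(x,\xi)=\varphi(x)=v^\top x$, $g=0$ and zero initial data. Then $x_1$ is
undefined, or \eqref{SME} has no solution, or the error in \eqref{weak} at
$k=\lfloor T/\eps\rfloor$ tends to infinity as $\eps\to0$.
\end{proposition}

\begin{proof}
Here $\omega=1$ and $\sigma=0$. If $c=0$, then
$\hat{\mathcal L}_1(x)=v^\top x$ has no minimizer. Let $c>0$. Then
$\Mh v=\nu v$ with $\nu=c(1-q)/\alpha$, so \eqref{SME} forces
$\nu\,v^\top X_t=-t$. If $q=1$, this is impossible.

The remaining case is $|q|>1$. We have $u_k=0$. With $r_k=Ax_k-z_k$, the scheme
reads
\[
c(x_{k+1}-x_k)=-\eps v-A^\top r_k,\qquad
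r_{k+1}=(1-\alpha)\big(r_k+A(x_{k+1}-x_k)\big).
\]
Eliminating $r_k$ shows that $\delta_k=v^\top(x_{k+1}-x_k)$ satisfies
$\delta_0=-\eps/c$ and $\delta_{k+1}=q\delta_k-\alpha\eps/c$. Hence
$\delta_k=-\eps/\nu+\eps(1/\nu-1/c)q^k$, and
\[
\varphi(x_k)-\varphi(X_{k\eps})
=\eps\Big(\frac1\nu-\frac1c\Big)\frac{q^k-1}{q-1}.
\]
Since $q\ne0$, we have $\alpha\ne1$ and $\nu-c=(1/\alpha-1)\mu\ne0$. Finally,
$\eps|q|^{\lfloor T/\eps\rfloor}\to\infty$.
\end{proof}

Positivity of $\Mh$ does not prevent this failure. For $A=1$, $\alpha=\frac12$
and $c=\frac14$ we have $\Mh=\frac54$, and the difference equals
$\frac{32}{25}\eps\big((-\frac32)^k-1\big)$.

\medskip
\noindent\textbf{Example 2: pure noise.} Take sADMM with $A=1$, $g=0$, $u_0=0$
and $f(x,\xi)=\xi x$, where $\xi$ is a uniform random sign. Then
$x_{k+1}=z_k-\eps\xi_{k+1}$ and $z_{k+1}=z_k-\alpha\eps\xi_{k+1}$. For $k\ge1$,
the modified $\alpha$-residual of \citet{ZYLS} is therefore
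\[
\alpha(x_k-z_k)+(\alpha-1)(z_{k+1}-z_k)
=\alpha(\alpha-1)\,\eps\,(\xi_k-\xi_{k+1}).
\]
For $\alpha\ne1$ this has order $\eps$, whereas their Proposition~9 and
\citet{Li} assert order $\eps^2$. The terms cancel only after summation over
$k$. The coordinate $p_k$ has this cancellation built in.

\section{Conclusion}

The first-order SME theorem for stochastic ADMM follows from a linear change of
variables and an elementary comparison with the gradient flow. One argument
covers all the variants and every choice of parameters for which the theorem is
true.

\section{Future Work}

By Remark~\ref{remsigma}, identifying $\sigma$ requires a finer result, such as
a limit theorem for $(x_k-y(t_k))/\sqrt\eps$. The recursion \eqref{exact} is a
natural starting point. It remains valid for nonsmooth $g$, with
$\lambda_k\in\partial g(z_k)$, so it may also help with the $\ell_1$ penalty,
to which our Taylor argument does not apply.

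\appendix

\section{Weak Approximation by a Deterministic Recursion}\label{appA}

We use three textbook facts.
\begin{itemize}
\item \emph{Gronwall's inequality.} If $0\le a_k\le a+C\eps\sum_{j<k}a_j$ for
all $k\le T/\eps$, then $a_k\le ae^{CT}$.
\item \emph{The Burkholder--Davis--Gundy (BDG) inequality}
(\citealp{Burkholder}; \citealp[Theorem~3.3.28]{KS}), combined with Minkowski's
inequality. For $n\ge2$, martingale differences $\eta_j$ and a progressively
measurable process $H$,
\[
\Big\|\sum_j\eta_j\Big\|_{L^n}^2\le C_n\sum_j\norm{\eta_j}_{L^n}^2,\qquad
\Big\|\int_a^bH_t\,dW_t\Big\|_{L^n}^2\le C_n\int_a^b\norm{H_t}_{L^n}^2\,dt .
\]
\item \emph{Moments of an SDE} \citep[Problem~5.3.15]{KS}. If both coefficients
are bounded in norm by $K(1+\norm x)$, then every solution started at $x_0$
satisfies $\sup_{t\le T}\norm{X_t}_{L^n}\le C(n,d,K,T,x_0)$.
\end{itemize}

\begin{lemma}\label{lem}
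Fix a matrix $P$ with $\norm P\le1$ and a Lipschitz map $F\in\GG$. For each
$\eps$, let $w_k$ be random and $\bar w_k$ deterministic, with
$\bar w_k=\OO(1)$, $w_0-\bar w_0=\OO(\eps)$ and
\begin{align}
w_{k+1}&=Pw_k+\eps F(w_k)+\eps\eta_{k+1}+\OO(\eps^2),\label{noisy}\\
\bar w_{k+1}&=P\bar w_k+\eps F(\bar w_k)+\OO(\eps^2),\label{clean}
\end{align}
where the $\eta_k=\OO(1)$ are martingale differences. At $k=0$, a remainder
$\OO(\eps)$ is allowed. Then $w_k-\bar w_k=\OO(\sqrt\eps)$, and
$\e\psi(w_k)=\psi(\bar w_k)+\OO(\eps)$ for every $\psi\in\GG$.
\end{lemma}

\begin{proof}
Put $e_k=w_k-\bar w_k$. Subtract the two recursions and iterate. Since
$\norm P\le1$ and $k\le T/\eps$,
\begin{equation}\label{duhamel}
e_k=\eps\sum_{j<k}P^{k-1-j}\big(F(w_j)-F(\bar w_j)\big)
+\eps\sum_{j<k}P^{k-1-j}\eta_{j+1}+\OO(\eps).
\end{equation}
For fixed $k$, the second term is a sum of martingale differences. It has mean
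zero, and it is $\OO(\sqrt\eps)$ by BDG. Thus
$\norm{e_k}_{L^n}\le C_n\sqrt\eps+C\eps\sum_{j<k}\norm{e_j}_{L^n}$, and
Gronwall's inequality gives $e_k=\OO(\sqrt\eps)$.

Let $\psi\in\GG$. As $\bar w_k$ is bounded, Taylor's formula gives, for some
$\kappa\ge0$,
\[
\norm{\psi(w_k)-\psi(\bar w_k)-D\psi(\bar w_k)e_k}
\le C(1+\norm{e_k}^\kappa)\norm{e_k}^2 .
\]
The Jacobian $D\psi(\bar w_k)$ is deterministic and bounded. Taking
expectations, we obtain
\begin{equation}\label{taylor}
\norm{\e\psi(w_k)-\psi(\bar w_k)}\le C\norm{\e e_k}+C\eps .
\end{equation}
Now take expectations in \eqref{duhamel} and use \eqref{taylor} with $\psi=F$.
This yields $\norm{\e e_k}\le C\eps+C\eps\sum_{j<k}\norm{\e e_j}$, so
$\norm{\e e_k}\le C\eps$ by Gronwall's inequality. Inserting this bound in
\eqref{taylor} completes the proof.
\end{proof}

\section{Proof of Main Theorems}\label{appB}

\begin{proof}[Proof of Theorem~\ref{Gthm}]
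Set
\[
M=cI+(1-\omega)A^\top A,\qquad Q=(1-\alpha)(I-AM^{-1}A^\top),
\]
so that $\Mh=M+\frac{1-\alpha}\alpha A^\top A$. We first check that $M$ and
$\Mh$ are positive definite and that the symmetric matrix $Q$ has spectrum in
$[-1,1)$.

If $\omega=0$, then $\Mh\succ0$ and $M\succeq A^\top A\succ0$. Hence
$0\preceq AM^{-1}A^\top\preceq I$ and $\norm Q\le|1-\alpha|<1$. If $\omega=1$,
then $M=cI\succ0$. The eigenvalues of $Q$ and $\Mh$ have the respective forms
$q_\mu=(1-\alpha)(1-\mu/c)$ and $c(1-q_\mu)/\alpha$, with
$0\le\mu\le\norm A^2$. Each $q_\mu$ lies between $1-\alpha$ and $q$, hence in
$[-1,1)$.

In particular, both subproblems are strongly convex, so the iterates are well
defined. Since $\nabla V$ is Lipschitz and $C^1$, equation \eqref{ODE} has a
solution $y\in C^2[0,T]$.

\medskip
\noindent\emph{Step 1: an exact recursion.}
Let $s_k,p_k$ be as in \eqref{coord}, and write
\[
\lambda_k=u_k/\eps,\qquad \Delta_k=x_{k+1}-x_k,\qquad
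G_{k+1}=f'\big(x_k+(1-\omega_1)\Delta_k,\ \xi_{k+1}\big).
\]
The optimality conditions for \eqref{sx} and \eqref{sz}, together with
\eqref{su}, read
\begin{subequations}
\begin{align}
M\Delta_k&=-A^\top s_k-\eps(G_{k+1}+2A^\top\lambda_k),\label{ox}\\
\lambda_{k+1}&=g'(z_{k+1}),\label{oz}\\
s_{k+1}&=(1-\alpha)(s_k+A\Delta_k)-\alpha\eps\lambda_k.\label{ou}
\end{align}
\end{subequations}
Using \eqref{ou} and then \eqref{ox}, we find
\[
p_{k+1}-p_k=\Mh\Delta_k-\tfrac1\alpha A^\top(s_{k+1}-s_k)
=M\Delta_k+A^\top(s_k+\eps\lambda_k)=-\eps(G_{k+1}+A^\top\lambda_k).
\]
Also substitute \eqref{ox} into \eqref{ou}. For $w_k=(p_k,s_k)$, the two
identities become
\begin{equation}\label{exact}
w_{k+1}=Pw_k+\eps\Lambda(G_{k+1},\lambda_k),
\end{equation}
where
\[
P=\begin{pmatrix}I&0\\0&Q\end{pmatrix},\qquad
\Lambda(G,\lambda)=-\begin{pmatrix}G+A^\top\lambda\\
(1-\alpha)AM^{-1}(G+2A^\top\lambda)+\alpha\lambda\end{pmatrix}.
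\]
Here $\norm P\le1$, the map $\Lambda$ is linear, and
$w_0=(\Mh x_0,0)+\OO(\eps)$. We recover $x_k=Bw_k$ through the linear map
$B(p,s)=\Mh^{-1}(p+\frac1\alpha A^\top s)$.

\medskip
\noindent\emph{Step 2: the iterates are bounded.}
Suppose that $h$ is convex, $H\succ0$ and $\gamma=h'(a-\eps H\gamma)$.
Monotonicity of $h'$ gives $\gamma^\top H\gamma\le h'(a)^\top H\gamma$, so
$\norm\gamma\le C_H\norm{h'(a)}$. Apply this first to
\[
\lambda_k=g'(Ax_k-s_k-\eps\lambda_k)\qquad(k\ge1)
\]
and then, if $\omega_1=0$, to
\[
G_{k+1}=f'\big(x_k-M^{-1}A^\top(s_k+2\eps\lambda_k)-\eps M^{-1}G_{k+1},\
\xi_{k+1}\big).
\]
The remaining cases are explicit: $\lambda_0$ is fixed, and
$G_{k+1}=f'(x_k,\xi_{k+1})$ if $\omega_1=1$. Linear growth of the gradients now
gives $\norm{\lambda_k}+\norm{G_{k+1}}\le C(1+\norm{w_k})$. By \eqref{exact},
\[
1+\norm{w_{k+1}}\le(1+C\eps)(1+\norm{w_k}).
\]
So for $k\le T/\eps$, the vectors $w_k$, $\lambda_k$ and $G_{k+1}$ are almost
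surely bounded by a deterministic constant.

\medskip
\noindent\emph{Step 3: the algorithm and the flow.}
For $w=(p,s)$ define
\[
F(w,\xi)=\Lambda\Big(f'\big(Bw-(1-\omega_1)M^{-1}A^\top s,\ \xi\big),\
g'(ABw-s)\Big),\qquad F(w)=\e_\xi F(w,\xi).
\]
The map $F$ is a sum of $f'$ and $g'$ composed with fixed linear maps. It is
therefore Lipschitz and belongs to $\GG$.

By Step~2 and \eqref{ox}, we have $z_k=Ax_k-s_k+\OO(\eps)$ and
$\Delta_k=-M^{-1}A^\top s_k+\OO(\eps)$. Since the gradients are Lipschitz,
\eqref{oz} gives
\[
\Lambda(G_{k+1},\lambda_k)=F(w_k,\xi_{k+1})+\OO(\eps)\qquad(k\ge1).
\]
At $k=0$ the error is $\OO(1)$. Thus \eqref{exact} has the form \eqref{noisy},
with $\eta_{k+1}=F(w_k,\xi_{k+1})-F(w_k)$. These are bounded martingale
differences, because $w_k$ is bounded and depends only on $\xi_1,\dots,\xi_k$.

Next, $F(\Mh y(t),0)$ has first component $-\nabla V(y(t))=\Mh\dot y(t)$. Call
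its second component $\theta(t)$; this is a $C^1$ function. As $I-Q$ is
invertible, we may set
\[
\bar w_k=\big(\Mh y(t_k),\ \eps(I-Q)^{-1}\theta(t_k)\big).
\]
This sequence is bounded, $w_0-\bar w_0=\OO(\eps)$, and
\[
\bar w_{k+1}-P\bar w_k=\eps\big(\Mh\dot y(t_k),\ \theta(t_k)\big)+\OO(\eps^2)
=\eps F(\bar w_k)+\OO(\eps^2),
\]
which is \eqref{clean}. Apply Lemma~\ref{lem} with $\psi=\varphi\circ B$. Since
$B\bar w_k=y(t_k)+\OO(\eps)$, it gives
\begin{equation}\label{half1}
\e\varphi(x_k)=\varphi(y(t_k))+\OO(\eps).
\end{equation}

\medskip
\noindent\emph{Step 4: the SME and the flow.}
The drift $b=-\Mh^{-1}\nabla V$ is Lipschitz and belongs to $\GG$. Moreover,
$\norm{\sigma(x)}^2\le\e\norm{f'(x,\xi)}^2\le L^2(1+\norm x)^2$. The moment
bound gives $X_t=\OO(1)$. For $t_k\le t\le t_{k+1}$, BDG then gives
$\int_{t_k}^t\sigma(X_r)\,dW_r=\OO(\sqrt\eps)$, so $X_t-X_{t_k}=\OO(\eps)$ by
\eqref{SME}. Consequently
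\[
X_{t_{k+1}}=X_{t_k}+\eps b(X_{t_k})+\eps\zeta_{k+1}+\OO(\eps^2),\qquad
\zeta_{k+1}=\frac1{\sqrt\eps}\int_{t_k}^{t_{k+1}}\Mh^{-1}\sigma(X_t)\,dW_t,
\]
and the $\zeta_k=\OO(1)$ are martingale differences. Also
$y(t_{k+1})=y(t_k)+\eps b(y(t_k))+\OO(\eps^2)$. Lemma~\ref{lem}, now with $P=I$
and $F=b$, gives
\begin{equation}\label{half2}
\e\varphi(X_{t_k})=\varphi(y(t_k))+\OO(\eps).
\end{equation}
Subtracting \eqref{half1} from \eqref{half2} proves \eqref{weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sthm}]
For $\alpha=1$ and $\omega=\omega_1=c=0$, condition \eqref{S} holds and
$\Mh=A^\top A$. Apply Theorem~\ref{Gthm}.
\end{proof}

\end{document}
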